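\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ub}{\bar u}
\newcommand{\vb}{\bar v}
\newcommand{\wb}{\bar w}

\begin{document}
\title{Boundary control of semilinear hyperbolic systems at a finite bit rate: limits for $2\times2$ systems and an obstruction for $2+1$ systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much information a boundary controller of a $2\times2$ semilinear hyperbolic system needs. The plant is known, time-invariant and globally Lipschitz, its dependence on the spatial variable satisfies a mild compactness condition, and the sensor sees the full state. Above an explicit bit rate, which depends only on the speeds and the Lipschitz bounds, a piecewise constant input with a fixed dwell time achieves global stabilization. As the Lipschitz constant $l$ grows, the worst-case critical rate is $(\kappa/\pi+o(1))\,l^2\log_2 l$, with $\kappa=\int_0^1dx/(\lambda^u+\lambda^v)$, if neither wave amplifies itself and the speeds $\lambda^u,\lambda^v$ are piecewise continuous. It is of order $l\,e^{2l\tau}$, with $\tau$ the round-trip time, if self-amplification and boundary reflection are allowed. For systems that become linear at a power rate at zero and at infinity, the critical rate is found exactly. Finally, we construct a globally Lipschitz $2+1$ system that continuous feedback brings to rest in finite time, but for which no controller with a uniform dwell time or a finite bit rate achieves uniform convergence on bounded sets.
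\end{abstract}

\section{Introduction}

This paper concerns the boundary-controlled system
\begin{align}
u_t(x,t)&=-\lambda^u(x)\,u_x(x,t)+f^u(w(x,t),x),\label{sys1}\\
v_t(x,t)&=\phantom{-}\lambda^v(x)\,v_x(x,t)+f^v(w(x,t),x),\\
u(0,t)&=g(v(0,t)),\qquad v(1,t)=U(t),\qquad w(\cdot,0)=w_0,\label{sys3}
\end{align}
for the state $w=(u,v)$ on $x\in[0,1]$, $t\ge0$, with input $U$.

Such equations describe pipelines, canals and transmission lines \cite{BC}. For globally Lipschitz data, the predictive feedback of \cite{SA} brings them to rest in finite time. Strecker, Cantoni and Aamo \cite{SCA} turned this feedback into an event-triggered one. It reaches a prescribed neighbourhood of the origin, with a dwell time that depends on that neighbourhood and on $\|w_0\|_\infty$. They expect the same result to extend directly to $n+1$ systems, where $u$ is a vector. For linear hyperbolic systems there are many event-triggered \cite{EGMP,SRD,SD}, sampled-data \cite{KK} and quantized \cite{TPT} designs. On the negative side, \cite[Theorem 1.7]{BBELL} gives an infinite-dimensional linear closed loop for which no triggering rule combines a uniform dwell time with bounded trajectories.

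These designs save communication, but they do not tell how little communication the plant needs. For linear ordinary differential equations, the answer is the sum of the real parts of the unstable eigenvalues \cite{TM}. Nonlinear finite-dimensional versions are given in \cite{NEMM,Kawan,MP}. We are not aware of such a theorem for nonlinear hyperbolic systems. The state is infinite-dimensional, and at large amplitudes even a smooth nonlinearity need not be close to any linear map, so local entropy estimates do not apply directly.

Our contributions are as follows. The first three hold under assumptions (A1)--(A2) below, with an exact model and full state measurement.
\begin{enumerate}
\item Above an explicit bit rate, (\ref{sys1})--(\ref{sys3}) is globally stabilized by a piecewise constant input whose dwell time does not depend on $w_0$ (Theorem \ref{thm:main}).
\item If the system becomes linear at a power rate at zero and at infinity, its critical rate is the larger of the rates of the two linear limits (Theorem \ref{thm:exact}).
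\item The explicit rate is asymptotically optimal for large Lipschitz constants $l$ (Theorem \ref{thm:worst}). Without self-amplification and for piecewise continuous speeds, the worst-case rate is $(\kappa/\pi+o(1))\,l^2\log_2l$. With self-amplification and reflection it is $l\,e^{2l\tau}$ up to constant factors.
\item The expected extension to $n+1$ systems is false already for $n=2$ (Theorem \ref{thm:counter}). The counterexample defeats every controller that is to converge uniformly on bounded sets with a uniform dwell time or a finite bit rate, however large its inputs are.
\end{enumerate}

The starting point is the predicted state of \cite{SA,SCA}. In that variable the coupling is a Volterra operator, so the trace formula for volumes \cite{Temam} applies. Its constant comes from a triangular truncation estimate of Gohberg--Krein type \cite{GK}. To handle the lack of smoothness, the controller steers the plant to a generic trajectory, along which the dynamics can be linearized, and keeps it there while further bits arrive. Staying near a trajectory that is cheap to follow is an idea from invariance entropy \cite{NEMM,Kawan}. The linearization is related to the chain rule of \cite{ADM} and, loosely, to dither \cite{ZS}. The change of scale follows \cite{BL}. The logarithmic lower bound is inspired by the imaginary barrier potentials of \cite{BS}, and the counterexample by three-wave resonance \cite{JMR}.

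Section \ref{sec:prelim} collects the assumptions and the analytical tools. Section \ref{sec:control} presents the controller and the matching lower bounds. The $2+1$ example is in Section \ref{sec:example}, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}
Solutions are broad solutions, that is, they satisfy the equations integrated along characteristics. Initial states lie in $L^\infty$ and inputs are locally bounded. The speeds are measurable and lie between two positive constants. We write $\Sigma=(f,g)$, with $f=(f^u,f^v)$, for a system. Its rescalings $\Sigma_r=(f_r,g_r)$ are
\[
f_r(w,x)=f(rw,x)/r,\qquad g_r(v)=g(rv)/r,\qquad r>0 .
\]
Thus $(w,U)$ solves $\Sigma$ if and only if $(w/r,U/r)$ solves $\Sigma_r$. Fix $l>0$, $\mu\in[0,l]$ and $l_g\ge0$.

\begin{itemize}
\item[(A1)] The function $f$ is measurable in $x$ and Lipschitz in $w$, and $g$ is Lipschitz. Both vanish at the origin, and almost everywhere
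\[
|\partial_vf^u|,\ |\partial_uf^v|\le l,\qquad -l\le\partial_uf^u,\ \partial_vf^v\le\mu,\qquad |g'|\le l_g .
\]
\item[(A2)] The maps $x\mapsto f_r(\cdot,x)$, $r>0$, form a relatively compact subset of $L^1\big(0,1;C([-1,1]^2,\R^2)\big)$.
\end{itemize}

For $\mu=l$, (A1) is the global Lipschitz condition of \cite{SCA} with time-invariant $g$. For $\mu=0$ neither wave amplifies itself, although their coupling can be arbitrarily destabilizing. By the Arzel\`a--Ascoli theorem, (A2) holds if $f$ is a finite sum of terms $c(x)\phi(w)$ with $c\in L^\infty$, $\phi$ Lipschitz and $\phi(0)=0$. It also holds if $f(w,x)/|w|$ is continuous in $x$ uniformly in $w\neq0$.

Let $\mathcal H$ be the closure of $\{\Sigma_r\}_{r>0}$, where $f$ converges in $L^1(0,1;C([-M,M]^2,\R^2))$ for every $M$ and $g$ converges locally uniformly. Under (A1)--(A2), $\mathcal H$ is compact and all its members satisfy (A1).

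A \emph{channel of rate $R$} delivers one bit at each time $k/R$, $k=1,2,\dots$. The sensor computes the bits from the states measured so far. The input on $[0,t]$ is a function of the bits delivered up to time $t$, so there are at most $2^{Rt}$ such inputs. We call $R$ \emph{sufficient} if some scheme of this kind achieves
\begin{equation}\label{goal}
\|w(\cdot,t)\|_\infty+|U(t)|\le C\,\|w_0\|_\infty\,\big(2+\big|\ln\|w_0\|_\infty\big|\big)^{C}e^{-\sigma t}
\end{equation}
for all $w_0$ and $t\ge 0$, with constants $C,\sigma>0$. The right-hand side is read as $0$ if $w_0=0$. This is global asymptotic stability with exponential convergence. The logarithm accounts for the time needed to tell the actuator the size of $w_0$. The \emph{critical rate} $R_c(\Sigma)$ is the infimum of the sufficient rates.

\subsection{Characteristic lines and determinate sets}
Let $\tau^v(x)=\int_x^1d\xi/\lambda^v(\xi)$. The predicted state is
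\begin{equation}\label{pred}
\wb(x,t)=(\ub,\vb)(x,t)=w(x,t+\tau^v(x)).
\end{equation}
By \cite[Lemma 2]{SCA}, $w(\cdot,t)$ determines $\ub(\cdot,t)$, as well as $w(x,t')$ for $t\le t'<t+\tau^v(x)$. Both are bounded by a constant times $\|w(\cdot,t)\|_\infty$.

We replace $x$ by the round-trip time $s=\int_0^x(1/\lambda^u+1/\lambda^v)\,d\xi\in[0,\tau]$, and put
\[
\theta=\frac{\lambda^u}{\lambda^u+\lambda^v},\qquad F=(1-\theta)f^u,\qquad G=\theta f^v,\qquad
\kappa=\int_0^\tau\theta(1-\theta)\,ds=\int_0^1\frac{dx}{\lambda^u+\lambda^v}.
\]
Reparametrizing the characteristics gives
\begin{equation}\label{P}
\ub_t+\ub_s=F(\wb,s),\qquad -\vb_s=G(\wb,s),\qquad \ub(0,t)=g(\vb(0,t)),
\end{equation}
with $\vb(\tau,t)=U(t)$. The second equation has no time derivative, so the state of (\ref{P}) is $\ub(\cdot,t)$ alone. We write $y(t)=\vb(0,t)$.

We also use the linear systems
\begin{equation}\label{L}
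\ub_t+\ub_s=A_{11}\ub+A_{12}\vb,\qquad -\vb_s=A_{21}\ub+A_{22}\vb,\qquad \ub(0,t)=q\,\vb(0,t).
\end{equation}
Measurable coefficients $A_{ij}(s,t)$, $q(t)$ are \emph{admissible} if
\begin{equation}\label{adm}
(A_{11},A_{12})\in(1-\theta)\big([-l,\mu]\times[-l,l]\big),\qquad (A_{21},A_{22})\in\theta\big([-l,l]\times[-l,\mu]\big),\qquad |q|\le l_g .
\end{equation}

We sometimes add residuals $d=(d^u,d^v,d^g)$ to the three right-hand sides. Then $\|d\|_2$ is the sum of their $L^2$ norms, and $\|d\|_\infty=\int_0^\tau\sup_t(|d^u|+|d^v|)\,ds+\sup_t|d^g|$. The prefix $\delta$ marks the difference of two solutions. The letter $K$ denotes constants that depend only on the speeds, $l$ and $l_g$.

\begin{lemma}\label{lem:basic}
The following hold for (\ref{P}) under (A1), and for (\ref{L}) with admissible coefficients.
\begin{enumerate}
\item[(a)] For $p\in\{2,\infty\}$, $\|\delta\ub(\cdot,t)\|_p\le Ke^{Kt}\big(\|\delta\ub(\cdot,0)\|_p+\|\delta U\|_p+\|\delta d\|_p\big)$.
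\item[(b)] If $\delta U=0$ and $\delta d=0$, then $\|\delta\ub(\cdot,\tau)\|_\infty\le K\|\delta\ub(\cdot,0)\|_2$.
\item[(c)] Each $y\in L^\infty(0,T)$, $T\ge\tau$, determines a unique solution on $\B_T=\{0\le s\le\tau,\ s\le t\le T\}$. It satisfies $\|\delta\wb\|_{L^p(\B_T)}\le K(\|\delta y\|_p+\|\delta d\|_p)$ for $p\in\{2,\infty\}$. For $d=0$ we have $\ub(\cdot,\tau)=\Gamma(y|_{[0,\tau]})$, where $\Gamma$ is Lipschitz on $L^\infty$ and $\Gamma(0)=0$.
\item[(d)] Every state can be steered in time $\tau$, by a bounded input, to any state in the range of $\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Gronwall's inequality in $s$ gives
\begin{equation}\label{vbound}
\|\delta\vb(\cdot,t)\|_\infty\le K\big(\|\delta\ub(\cdot,t)\|_2+|\delta U(t)|+\|\delta d^v(\cdot,t)\|_1\big).
\end{equation}
Insert this into the transport equation and its boundary condition. Gronwall's inequality in $t$ then gives (a). Every characteristic of $\ub$ that ends at time $\tau$ starts on $s=0$. Along it, $|\delta\ub|\le K\sup_{t\le\tau}\|\delta\vb(\cdot,t)\|_\infty$, so (b) follows from (a) and (\ref{vbound}).

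In $\B_T$ both families of characteristics start on $s=0$, where $\wb=(g(y),y)$. Picard iteration and Gronwall's inequality in $s$ give (c). Part (d) is the predictive design of \cite{SA}. Solve (\ref{P}) with the condition $\vb(0,t)=y(t)$ in place of $\vb(\tau,t)=U(t)$, which is well posed by the same estimates. Then set $U=\vb(\tau,\cdot)$ and use (c).
\end{proof}

The next lemma rests on the transversality argument behind the dwell time in \cite{SCA}.

\begin{lemma}\label{lem:compact}
Assume (A1) and $U=0$. The states $\ub(\cdot,\tau)$ with $\|\ub(\cdot,0)\|_\infty\le1$ form a relatively compact subset of $L^\infty$.
\end{lemma}
\begin{proof}
These solutions are bounded by $K$ for $t\le\tau$, and $|\ub(s+h,t+h)-\ub(s,t)|\le Kh$. Compare the differential equations for $\vb(\cdot+h,t+h)$ and $\vb(\cdot,t)$ on $[0,\tau-h]$. Their terminal values differ by at most $Kh$, and $|\vb(h,t+h)-y(t+h)|\le Kh$. Hence
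\[
|y(t+h)-y(t)|\le Kh+K\int_0^{\tau-h}\sup_{|w|\le K}|G(w,s+h)-G(w,s)|\,ds .
\]
The right-hand side tends to $0$ with $h$, because translations are continuous in the Bochner space $L^1$. So the functions $y$ are equicontinuous on $[0,\tau]$. Apply the Arzel\`a--Ascoli theorem and the map $\Gamma$.
\end{proof}

\subsection{Growth of volumes}

\begin{lemma}\label{lem:volterra}
Let $\alpha,\beta\in L^2(0,\tau)$ be complex-valued, and let $V$ have the kernel $\alpha(s)\beta(s')\mathbf 1_{s<s'}$. For orthonormal $\phi_1,\dots,\phi_N$,
\[
\Big|\sum_{j=1}^N\langle V\phi_j,\phi_j\rangle\Big|\le\Big(1+\frac{\ln N}{2\pi}\Big)\|\alpha\|_2\|\beta\|_2 .
\]
\end{lemma}
\begin{proof}
Write $\mathbf 1_{s<s'}=\frac12+\frac12\operatorname{sgn}(s'-s)$. The first term has rank one and contributes at most $\frac12\|\alpha\|_2\|\beta\|_2$. The second contributes $\frac12|P(\overline\alpha,\beta)|$, where
\[
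P(\alpha,\beta)=\sum_j\iint \ii\operatorname{sgn}(s'-s)\,\overline{\alpha(s)\phi_j(s)}\,\beta(s')\phi_j(s')\,ds\,ds' .
\]
The form $P$ is Hermitian, so its norm is the supremum of $|P(c,c)|$ over $\|c\|_2=1$.

Fix such a $c$ and let $\xi(s)=\int_0^s|c|^2$. The map $W\psi=\overline c\cdot(\psi\circ\xi)$ is an isometry from $L^2(0,1)$ into $L^2(0,\tau)$. We have $P(c,c)=\sum_j\langle WJW^*\phi_j,\phi_j\rangle$, where $J$ has the kernel $\ii\operatorname{sgn}(\xi'-\xi)$. The eigenfunctions of $J$ are $e^{\ii\pi n\xi}$ with $n$ odd, and its eigenvalues are $-2/(\pi n)$. Therefore
\[
|P(c,c)|\le\frac2\pi\sum_{j=1}^N\frac1{2j-1}\le\frac{2+\ln N}{\pi}.
\]
Since $\frac12+\frac1\pi<1$, the claim follows.
\end{proof}

Choose $\gamma>0$ and a partition of $[0,\tau]$ into intervals $I_1,\dots,I_m$. Define
\begin{gather}
a(s)=l(1-\theta(s))e^{-(\mu+\gamma)s},\qquad b(s)=l\,\theta(s)e^{(\mu+\gamma)s},\notag\\
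H_N=-\gamma N+\tfrac12l_g^2\|b\|_2^2+(m-1)\|a\|_2\|b\|_2+\Big(1+\frac{\ln N}{2\pi}\Big)\sum_{j=1}^m\|a\|_{L^2(I_j)}\|b\|_{L^2(I_j)},\notag\\
H=\max\{0,H_1,H_2,\dots\}.\label{H}
\end{gather}
For instance, $m=1$ and $\gamma=1/\tau$ give
\begin{equation}\label{Hexplicit}
H\le\tfrac12l_g^2\|b\|_2^2+\|a\|_2\|b\|_2\Big(1+\frac1{2\pi}\ln^+\big(\tau\|a\|_2\|b\|_2\big)\Big).
\end{equation}

\begin{lemma}\label{lem:cover}
For each $\varepsilon>0$ there are $C_\varepsilon$ and $t_\varepsilon$ with the following property. Let $S$ be the solution operator of (\ref{L}), with $U=0$ and any admissible coefficients, over an interval of length $t\ge t_\varepsilon$. Then the image under $S$ of the unit ball of $L^2$ is covered by at most $C_\varepsilon e^{Ht}$ sets of $L^2$-diameter at most $\varepsilon$.
\end{lemma}
\begin{proof}
Put $z=\ub\exp\big(-\int_0^s(\mu(1-\theta)+\gamma)\big)$. This changes norms by fixed factors only, so we may work with $z$. Let
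\[
\nu(s,t)=\int_0^s(\mu\theta-A_{22})\,ds',\qquad \alpha=A_{12}e^{-(\mu+\gamma)s},\qquad \beta=A_{21}e^{(\mu+\gamma)s}.
\]
Then $\nu$ is nondecreasing in $s$, $|\alpha|\le a$ and $|\beta|\le b$. Solving for $\vb$ yields
\[
z_t+z_s=\big(A_{11}-\mu(1-\theta)-\gamma\big)z+V_tz,\qquad z(0,t)=q\int_0^\tau e^{-\nu}\beta z\,ds,
\]
where $V_t$ has the kernel $\alpha(s)\beta(s')e^{-|\nu(s')-\nu(s)|}\mathbf 1_{s<s'}$. The energy identity gives, for almost all $t$,
\begin{equation}\label{energy}
\tfrac12\tfrac{d}{dt}\|z\|_2^2\le Q_t(z):=-\gamma\|z\|_2^2+\tfrac12l_g^2\Big(\int_0^\tau e^{-\nu}\beta z\,ds\Big)^2+\langle V_tz,z\rangle .
\end{equation}

We claim that $\sum_{j\le N}Q_t(\phi_j)\le H_N$ for orthonormal $\phi_j$. Bessel's inequality bounds the boundary term. Next, $e^{-|x|}=\mathbb E\,e^{\ii Yx}$ for a standard Cauchy variable $Y$. So $V_t$ is an average of operators as in Lemma \ref{lem:volterra}, with the factors $\alpha e^{-\ii Y\nu}$ and $\beta e^{\ii Y\nu}$. Each of them is the sum of its $m$ diagonal blocks on $I_j\times I_j$ and of $m-1$ rank-one operators of norm at most $\|a\|_2\|b\|_2$. Lemma \ref{lem:volterra}, applied to each block, proves the claim.

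Inequality (\ref{energy}) holds for all linear combinations of $N$ given solutions, so it is a matrix inequality for their Gram matrix $\mathcal G$. As long as $\mathcal G$ is invertible, it gives $\frac12\frac d{dt}\ln\det\mathcal G\le H_N$. Hence $S$ multiplies $N$-dimensional volumes by at most $e^{tH_N}$.

Fix $N_*$ with $H_{N_*}<0$. Let $\varepsilon'\in(0,1)$, and let $t$ be so large that $e^{tH_{N_*}}<(\varepsilon')^{N_*}$. Then the spectral subspace of $S^*S$ above $(\varepsilon')^2$ has dimension $N<N_*$. The image of the unit ball thus lies within $\varepsilon'$ of an $N$-dimensional box with half-sides $\varsigma_j>\varepsilon'$, where $\prod_j\varsigma_j\le e^{Ht}$. This box is covered by $\prod_j(3\varsigma_j/\varepsilon')\le(3/\varepsilon')^{N_*}e^{Ht}$ cubes of side $\varepsilon'$. It remains to take $\varepsilon'\le\varepsilon/(2+\sqrt{N_*})$.
\end{proof}

\subsection{Linearization along a generic trajectory}
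Lemma \ref{lem:cover} is a linear statement, while the members of $\mathcal H$ are only Lipschitz, even if $\Sigma$ is smooth. We use the freedom to choose $y$.

\begin{lemma}\label{lem:generic}
Assume (A1) and let $T\ge\tau$. There are a continuous $y^*$ on $[0,T]$ and admissible coefficients with the following property. Let $\wb$ and $\wb^*$ solve (\ref{P}) on $\B_T$ with boundary values $y$ and $y^*$, where $\|y-y^*\|_\infty\le\rho$. Then $\wb-\wb^*$ solves (\ref{L}) with residuals $\|d\|_2=o(\rho)$ as $\rho\to0$, uniformly in $y$.
\end{lemma}
\begin{proof}
Take continuous functions $\varphi_n$ with $\|\varphi_n\|_\infty\le2^{-n}$ whose span $\mathcal D$ is dense in $L^2(0,T)$. Give $[0,1]^\N$ the product Lebesgue measure, and for $p\in[0,1]^\N$ let $y_p=\sum_np_n\varphi_n$. The corresponding solution $\wb_p$ is continuous, since its Picard iterates are.

At each $(s,t)$, the quantities $\wb_p$, $F(\wb_p,s)$, $G(\wb_p,s)$ and $g(y_p(t))$ are Lipschitz in $(p_1,\dots,p_n)$. By the theorems of Rademacher and Fubini, there is a $p$ at which they are differentiable in $(p_1,\dots,p_n)$ for every $n$ and almost all $(s,t)$. Set $y^*=y_p$. Then $q(t)=g'(y^*(t))$ exists almost everywhere.

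For $\varphi\in\mathcal D$, let $e[\varphi](s,t)\in\R^2$ be the derivative of $\wb_p(s,t)$ in the direction $\varphi$. These vectors form a subspace $E(s,t)\subset\R^2$, which may be proper. Since $F$ is Lipschitz, the derivative of $F(\wb_p,s)$ in the direction $\varphi$ equals
\begin{equation}\label{dirder}
\lim_{\rho\downarrow0}\rho^{-1}\big(F(\wb^*+\rho e,s)-F(\wb^*,s)\big),\qquad e=e[\varphi](s,t).
\end{equation}
So this limit exists on $E(s,t)$ and is linear there. By the Lipschitz property, it is uniform on bounded subsets of $E(s,t)$.

By (A1), the limit is at most the support function of the first rectangle in (\ref{adm}). The Hahn--Banach theorem therefore represents it by a point $(A_{11},A_{12})$ of that rectangle. We take the point of least norm, which is a measurable choice. Define $(A_{21},A_{22})$ from $G$ in the same way.

Differentiating the integral equations, by dominated convergence, shows that $e[\varphi]$ solves (\ref{L}) on $\B_T$ with boundary value $\varphi$. For general $\varphi\in L^\infty$, let $e[\varphi]$ denote that solution. By density and the $L^2$ estimate of Lemma \ref{lem:basic}(c), it still lies in $E(s,t)$ almost everywhere.

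Now let $\varphi=(y-y^*)/\rho$, so that $|e[\varphi]|\le K$. The function $\wb^*+\rho e[\varphi]$ solves (\ref{P}) up to residuals bounded pointwise by $\rho\,m_\rho$. Here $m_\rho$ is the largest error in the difference quotient (\ref{dirder}) over $e\in E(s,t)$ with $|e|\le K$, and likewise for $G$ and $g$. The functions $m_\rho$ do not depend on $y$, are uniformly bounded, and tend to $0$ almost everywhere. Lemma \ref{lem:basic}(c) gives $\|\wb-\wb^*-\rho e[\varphi]\|_{L^2(\B_T)}=o(\rho)$. The claim now follows from the Lipschitz bounds.
\end{proof}

\subsection{Sufficient condition for convergence}
Let $B(\ub,\rho)$ be the closed ball in $L^\infty(0,\tau)$. A set of inputs \emph{steers $X$ into $Y$} if each state in $X$ is taken into $Y$ by at least one of them.

A system has a \emph{loop of rate $H'$} if there are $T\in\tau\N$, $T>0$, and a state $\ub^\sharp$ in the range of $\Gamma$ with the following property. For all small $\rho>0$, some set of at most $e^{H'T}$ bounded inputs steers $B(\ub^\sharp,\rho)$ into itself in time $T$.

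\begin{lemma}\label{lem:books}
Assume (A1)--(A2), and suppose that every member of $\mathcal H$ has a loop of rate less than $R\ln2$. Then there are $C$, $T_{\max}$ and $\Delta>0$, with $\tau/\Delta\in\N$, such that the following holds. For every $r>0$ there are a positive $T_r\in\tau\N$ with $T_r\le T_{\max}$ and a set $\U_r$ of at most $2^{\lfloor RT_r\rfloor}$ inputs that steers $B(0,r)$ into $B(0,r/2)$ in time $T_r$. These inputs are bounded by $Cr$ and constant on the intervals $[k\Delta,(k+1)\Delta)$.
\end{lemma}
\begin{proof}
Fix a member of $\mathcal H$ with a loop of rate $H'<R\ln2$, and a small $\rho$. Starting from $B(0,1)$, proceed in four stages.
\begin{enumerate}
\item Apply $U=0$ for time $\tau$. By Lemma \ref{lem:compact}, the states reached split into finitely many cells of any prescribed diameter.
\item Steer one state of each cell to $\ub^\sharp$ in time $\tau$. If the cells are small, these inputs take all states into $B(\ub^\sharp,\rho)$. Let $M$ be their number.
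\item Run the loop $n$ times.
\item Apply the input that steers $\ub^\sharp$ to $0$ in time $\tau$. All states are now in $B(0,K\rho)$.
\end{enumerate}
This gives at most $Me^{nH'T}$ inputs. Choose $n$ such that this number is at most $2^{\lfloor R(nT+4\tau)\rfloor}$.

Approximate these finitely many inputs in $L^2$ by step functions on a grid of width $2^{-j}\tau$. For large $j$, Lemma \ref{lem:basic}(a) shows that the final states change by at most $\rho$ in $L^2$. Append $U=0$ for time $\tau$. By Lemma \ref{lem:basic}(b), all states end in $B(0,K\rho)$. This ball lies in $B(0,1/4)$ if $\rho$ was chosen small enough.

By Lemma \ref{lem:basic}(a) with $p=\infty$, the same inputs steer $B(0,1)$ into $B(0,1/2)$ for all nearby members of $\mathcal H$. Finitely many such neighbourhoods cover $\mathcal H$. Given $r$, take one that contains $\Sigma_r$ and multiply its inputs by $r$. Let $\Delta$ be the smallest of the finitely many grid widths.
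\end{proof}

\section{Control at a finite bit rate}\label{sec:control}

The sets $\U_r$ serve as codebooks known to both the sensor and the actuator. The sensor uses predictions to send the index of the next input while the present one is being applied.

\begin{algorithm}[H]
\caption{Predictive control over a channel of rate $R$}\label{alg}
\begin{algorithmic}[1]
\STATE Send the integer $m_0=\lceil\log_2\|w_0\|_\infty\rceil$ in a prefix code of length $n_0=O(\ln(2+|m_0|))$. A reserved word means $w_0=0$, in which case $U\equiv0$.
\STATE Let $t_0$ be the least multiple of $\tau$ with $t_0\ge n_0/R+T_{\max}$. Apply $U=0$ on $[0,t_0)$. Let $r_0=Ke^{Kt_0}2^{m_0}$ be the resulting a priori bound on $\|\ub(\cdot,t_0)\|_\infty$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $r_k=2^{-k}r_0$ and $t_{k+1}=t_k+T_{r_k}$.
\STATE At time $t_k-T_{\max}$, predict $\ub(\cdot,t_k)$ from the measured state and the inputs already selected.
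\STATE Select an input in $\U_{r_k}$ that takes this state into $B(0,r_k/2)$. Send its index during $(t_k-T_{\max},\,t_{k+1}-T_{\max}]$.
\STATE Apply this input on $[t_k,t_{k+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Assume (A1)--(A2). Let $R\ln2>H$, where $H$ is given by (\ref{H}) for any $\gamma>0$ and any partition. Then the codebooks of Lemma \ref{lem:books} exist, and Algorithm \ref{alg} achieves (\ref{goal}) for all $w_0\in L^\infty$. The input changes only at multiples of a time $\Delta>0$ that does not depend on $w_0$. In particular, $R_c(\Sigma)\le H/\ln2$.
\end{theorem}
\begin{proof}
\emph{Step 1: every system satisfying (A1) has a loop of any rate $H'>H$.}
Let $\varepsilon>0$ be small, depending only on the constants $K$ below. Choose $T\in\tau\N$ such that $T\ge2\tau+t_\varepsilon$ and $C_\varepsilon e^{HT}\le e^{H'T}$. This can be done before any trajectory is chosen, because Lemma \ref{lem:cover} is uniform in the coefficients. Now take $y^*$ and $\wb^*$ from Lemma \ref{lem:generic}, and let $\ub^\sharp=\ub^*(\cdot,\tau)$.

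Start at time $\tau$ from any state in $B(\ub^\sharp,\rho)$, and apply the input $\vb^*(\tau,\cdot)$ on $[\tau,T]$. The resulting solution $\wb$ stays within $Ke^{KT}\rho$ of $\wb^*$. Extend its boundary value $y$ by $y^*$ on $[0,\tau)$. By uniqueness, $\wb$ agrees for $t\ge2\tau$ with the solution on $\B_T$ generated by this $y$. Lemma \ref{lem:generic} and Lemma \ref{lem:basic}(a) thus give
\[
\|\delta\ub(\cdot,T)-S\,\delta\ub(\cdot,2\tau)\|_2=o(\rho),\qquad\|\delta\ub(\cdot,2\tau)\|_2\le K\rho .
\]
Here $\delta\ub=\ub-\ub^*$, and $S$ is the solution operator of (\ref{L}) on $[2\tau,T]$. Neither $S$ nor the $o(\rho)$ bound depends on the initial state.

For small $\rho$, Lemma \ref{lem:cover} splits the states at time $T$ into at most $e^{H'T}$ cells of $L^2$-diameter at most $K\varepsilon\rho$. For each cell, apply on $[T,T+\tau]$ an input that steers one of its states to $\ub^\sharp$. By Lemma \ref{lem:basic}(b), the whole cell ends in $B(\ub^\sharp,K\varepsilon\rho)\subset B(\ub^\sharp,\rho)$. The elapsed time is $T$, so we have a loop, and Lemma \ref{lem:books} applies.

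\emph{Step 2: the closed loop.}
The transmission interval in line 6 starts after the initial word has been sent. It contains at least $\lfloor RT_{r_k}\rfloor$ transmission times and ends no later than $t_k$. So the algorithm is causal. By induction, $\|\ub(\cdot,t_k)\|_\infty\le r_k$.

By Lemma \ref{lem:basic}(a) and (\ref{vbound}), $|\wb|+|U|\le Cr_k$ on $[t_k,t_{k+1})$, and $|\wb|+|U|\le Cr_0$ on $[0,t_0)$. Also $t_k\le t_0+kT_{\max}$. With $\sigma=\ln2/T_{\max}$ we obtain
\[
\|\wb(\cdot,t)\|_\infty+|U(t)|\le C\,2^{m_0}e^{(K+\sigma)t_0}e^{-\sigma t}.
\]
Since $t_0=O(\ln(2+|m_0|))$, this gives (\ref{goal}), by (\ref{pred}) and the bound stated after it. All $t_k$ are multiples of $\tau$, so $U$ changes only at multiples of $\Delta$.
\end{proof}

\begin{remark}[What is explicit]
The rate $H/\ln2$ depends only on the speeds and on $l,\mu,l_g$. The constants $\Delta$, $C$ and $\sigma$ come from a compactness argument. They depend on the particular system and on $R$, and we give no estimates for them.
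\end{remark}

\subsection{Closed-form expression for asymptotically linear systems}
Let $\Sigma$ be linear, so that (\ref{P}) has the form (\ref{L}) with time-invariant coefficients. For $\lambda\in\mathbb C$, solve
\begin{equation}\label{eig}
\lambda\ub+\ub'=A_{11}\ub+A_{12}\vb,\qquad-\vb'=A_{21}\ub+A_{22}\vb,\qquad\ub(0)=q,\quad\vb(0)=1,
\end{equation}
and set $D(\lambda)=\vb(\tau)$. The zeros of the entire function $D$ are the open-loop eigenvalues. Their Jordan chains are given by the $\lambda$-derivatives of the solution of (\ref{eig}).

By Lemma \ref{lem:basic}(b) and Lemma \ref{lem:compact}, the open-loop semigroup on $L^2$ is compact for $t\ge2\tau$. Hence the following sum, taken with multiplicities, is finite:
\[
h(\Sigma)=\sum_{D(\lambda)=0,\ \operatorname{Re}\lambda>0}\operatorname{Re}\lambda .
\]

\begin{theorem}\label{thm:exact}
Assume (A1). Suppose that there are linear systems $\Sigma_0=(f_0,g_0)$ and $\Sigma_\infty=(f_\infty,g_\infty)$ and constants $C$ and $\epsilon\in(0,1)$ such that
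\[
|f(w,x)-f_0(w,x)|\le C|w|^{1+\epsilon},\qquad|f(w,x)-f_\infty(w,x)|\le C|w|^{1-\epsilon}
\]
for all $w$ and $x$, and likewise for $g$. Then
\[
R_c(\Sigma)=\max\{h(\Sigma_0),h(\Sigma_\infty)\}/\ln2 ,
\]
and Algorithm \ref{alg} works at every larger rate. In particular, $R_c(\Sigma)=h(\Sigma)/\ln2$ for linear $\Sigma$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} The map $r\mapsto\Sigma_r$ is continuous on $[0,\infty]$. So (A2) holds, and $\mathcal H=\{\Sigma_r:0\le r\le\infty\}$.

An eventually compact semigroup is the direct sum of a finite-dimensional part and an exponentially stable part. Hence a fixed linear system satisfies the conclusion of Lemma \ref{lem:cover} with any exponent larger than its $h$.

Repeat Step 1 of the proof of Theorem \ref{thm:main} with $y^*=0$. For $r<\infty$, the linearization of $\Sigma_r$ is $\Sigma_0$, with residuals $O(\rho^{1+\epsilon})$. For $r=\infty$ it is $\Sigma_\infty$, with no residual. Thus every member of $\mathcal H$ has loops of all rates above $\max\{h(\Sigma_0),h(\Sigma_\infty)\}$. Step 2 is unchanged.

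\emph{Lower bound.} Let $R$ be sufficient, and let $\bullet\in\{0,\infty\}$ be such that $h=h(\Sigma_\bullet)>0$. Through (\ref{pred}), the unstable modes of $\Sigma_\bullet$ give a real space $X\subset L^\infty([0,1],\R^2)$ of some finite dimension $N$. On $X$, the uncontrolled linear flow is $e^{t\Lambda}$ with $\operatorname{tr}\Lambda=h$.

Let $r\to\bullet$ and $T=\sqrt{|\ln r|}$. Consider all $w_0\in X$ with $r/2\le\|w_0\|_\infty\le r$. By (\ref{goal}), their closed-loop solutions are bounded by $Mr$, where $\ln M=O(\ln|\ln r|)=o(T)$. They solve $\Sigma_\bullet$ up to residuals $C(Mr)^{1\pm\epsilon}$, with the upper sign for $\bullet=0$. Moreover, $e^{KT}(Mr)^{1\pm\epsilon}=o(r)$.

If $w_0$ and $w_0'$ receive the same input on $[0,T]$, Gronwall's inequality therefore gives $\|e^{T\Lambda}(w_0-w_0')\|_\infty\le3Mr$. So each input serves a set of outer volume at most $C(Mr)^Ne^{-hT}$. There are at most $2^{RT}$ inputs, and together they serve a set of volume $cr^N$. Thus $2^{RT}\ge c'M^{-N}e^{hT}$, and $R\ln2\ge h$ follows.
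\end{proof}

\begin{remark}[Weaker goals and event timing]
For linear systems, the lower bound needs only that each closed-loop solution is bounded. Indeed, some bound $M$ then holds on a subset of $X$ of positive outer volume, and the same count applies as $T\to\infty$. The count also covers information carried by event times. If events lie on a clock of period $\Delta_0$, are at least $\Delta\ge\Delta_0$ apart, and carry $n$ bits each, then $\big(n+\log_2(e\Delta/\Delta_0)\big)/\Delta\ge h(\Sigma)/\ln2$.
\end{remark}

\subsection{The worst-case rate}
Fix the speeds and $l_g$. Let $R^*(l,\mu)$ be the supremum of $R_c(\Sigma)$ over all systems that satisfy (A1)--(A2).

\begin{theorem}\label{thm:worst}
\begin{enumerate}
\item[(a)] If the speeds are piecewise continuous, then for every $l_g\ge0$,
\[
R^*(l,0)=\Big(\frac\kappa\pi+o(1)\Big)\,l^2\log_2l\qquad\text{as }l\to\infty .
\]
\item[(b)] If $l_g>0$, there are $c,C>0$, depending on the speeds and $l_g$, such that for all large $l$,
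\[
c\,l\,e^{2l\tau}\le R^*(l,l)\le C\,l\,e^{2l\tau}.
\]
\end{enumerate}
In both cases, the lower bound already holds for the supremum over linear systems.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} For $\mu=0$, fix $\gamma$ and a partition, and let $\kappa'=\sum_j\|1-\theta\|_{L^2(I_j)}\|\theta\|_{L^2(I_j)}$. Maximizing over $N$ in (\ref{H}) gives
\[
H\le\frac{e^{\gamma\tau}\kappa'}{\pi}\,l^2\ln l+O(l^2).
\]
For small $\gamma$ and fine partitions, $e^{\gamma\tau}\kappa'$ is arbitrarily close to $\kappa$. For $\mu=l$, use (\ref{Hexplicit}) with $\|a\|_2^2\le l/2$ and $\|b\|_2^2\le\frac12e^2l\,e^{2l\tau}$. In both cases Theorem \ref{thm:main} gives the upper bound.

By Theorem \ref{thm:exact}, it remains to find linear systems with large $h$.

\emph{Lower bound in (a), Step 1: complex coefficients.}
Consider (\ref{eig}) on an interval of fixed length $L$, with $q=A_{11}=A_{22}=0$ and constant coefficients satisfying $A_{12}A_{21}=\pm\ii\beta$. We show that
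\begin{equation}\label{barrier}
h\ge(1-o(1))\frac{L}{2\pi}\,\beta\ln\beta\qquad\text{as }\beta\to\infty .
\end{equation}
By conjugation we may take the sign $+$. Then $\vb''+\lambda\vb'+\ii\beta\vb=0$, with $\vb(0)=1$ and $\vb'(0)=0$. For $\lambda=\ii\zeta+\beta/\zeta$, the characteristic roots are $-\ii\zeta$ and $-\beta/\zeta$. If $|\zeta|^2>\beta$, the condition $\vb(L)=0$ becomes $e^{(\ii\zeta-\beta/\zeta)L}=-\ii\beta/\zeta^2$. This holds whenever
\[
\zeta=\omega_k-\frac{\ii\beta}{\zeta}-\frac{\ii}{L}\big(\ln\beta-2\operatorname{Log}\zeta\big),\qquad\omega_k=\frac{2\pi k-\pi/2}{L},\quad k\in\N .
\]

Let $\sqrt\beta\ln\beta\le\omega_k\le\beta/\ln\beta$. For large $\beta$, the right-hand side is a contraction of the disc $|\zeta-\omega_k|\le\sqrt\beta$ into itself. Its fixed points are distinct for distinct $k$. So are the corresponding $\lambda_k$, because $\zeta\mapsto\lambda$ is injective on $|\zeta|^2>\beta$. Uniformly in $k$,
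\[
\operatorname{Re}\lambda_k=\operatorname{Re}(\ii\zeta-\beta/\zeta)+2\operatorname{Re}(\beta/\zeta)=O(\ln\beta)+(1+o(1))\,2\beta/\omega_k .
\]
There are $O(\beta/\ln\beta)$ such $k$, and $\sum_k1/\omega_k=(1+o(1))\frac L{4\pi}\ln\beta$. Summation proves (\ref{barrier}).

\emph{Step 2: real coefficients.}
Write $\chi(x)=\operatorname{sgn}\cos x=\sum_{n\text{ odd}}c_ne^{\ii nx}$. The coefficients $c_n=c_{-n}$ are real, and $\sum_nc_n^2=1$. Take a partition, and let $a_j=\inf_{I_j}(1-\theta)$ and $b_j=\inf_{I_j}\theta$. Set $q=A_{11}=A_{22}=0$ and
\[
A_{12}(s)=l\,a_j\,\chi(2^j\Omega s),\qquad A_{21}(s)=l\,b_j\,\chi(2^j\Omega s+\pi/2),\qquad s\in I_j .
\]
This linear system satisfies (A1)--(A2) with $\mu=0$.

Fix $j$ and an odd $n$. In (\ref{eig}), substitute $\lambda=\lambda'-\ii n2^j\Omega$ and $\ub=e^{\ii n2^j\Omega s}\tilde u$. The coupling coefficients become $A_{12}e^{-\ii n2^j\Omega s}$ and $A_{21}e^{\ii n2^j\Omega s}$. As $\Omega\to\infty$, they converge weak-$*$ to $la_jc_n$ and $lb_jc_ne^{-\ii n\pi/2}$ on $I_j$. They converge to $0$ on the other intervals, since odd multiples of different powers of $2$ differ.

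By the Arzel\`a--Ascoli theorem, the solutions converge uniformly. So $D(\lambda'-\ii n2^j\Omega)$ converges, locally uniformly in $\lambda'$, to the function $D$ of Step 1 with $L=|I_j|$ and $\beta=l^2a_jb_jc_n^2$. By Hurwitz's theorem, the zeros of this limit persist. Different pairs $(j,n)$ give clusters of zeros that are far apart.

Using (\ref{barrier}) for any finite set of pairs, we obtain
\[
\liminf_{l\to\infty}\frac{R^*(l,0)\ln2}{l^2\ln l}\ge\frac1\pi\sum_{(j,n)}|I_j|\,a_jb_jc_n^2 .
\]
Letting the set exhaust all pairs, and then refining the partition, gives $\kappa/\pi$.

\emph{Lower bound in (b).}
Take $A_{11}=l(1-\theta)$, $A_{22}=l\theta$, $A_{12}=0$ and $q=l_g$. Then $D$ is a constant multiple of $1-\hat k$, where $\hat k$ is the Laplace transform of $k(s)=l_gA_{21}(s)e^{ls}$. By the choice of $A_{21}$ we can realize any real $k$ supported in $[\tau-2/l,\tau]$ with
\[
|k|\le M:=l_g\,l\,e^{l\tau-2}\inf\theta .
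\]
For continuous, piecewise linear $k$, we have $\hat k=O(|\lambda|^{-2})$ in the closed right half-plane. The Poisson--Jensen formula, in the form of Bode's integral (cf.\ \cite{FL}), then gives
\begin{equation}\label{bode}
h=\frac1{2\pi}\int_\R\ln|1-\hat k(\ii\omega)|\,d\omega .
\end{equation}

Let $\psi$ be the tent function of height $1$ on $[0,1]$, and let $n=\lfloor M^2/(32e^2l^2)\rfloor$. With independent random signs $\epsilon_j$, put
\[
k_0(s)=M\sum_{j=0}^{n-1}\epsilon_j\,\psi\big(nl(s-\tau+2/l)-j\big).
\]
Let $|\omega|\le nl$. Then $|\hat\psi(\ii\omega/(nl))|\ge1/4$. By the Paley--Zygmund inequality, $|\sum_j\epsilon_je^{-\ii j\omega/(nl)}|^2\ge n/2$ with probability at least $1/12$. In that event $|\hat k_0(\ii\omega)|\ge M/(4l\sqrt{2n})\ge e$. Hence we can fix signs for which $\int_\R\ln^+|\hat k_0(\ii\omega)|\,d\omega\ge nl/6$.

Finally, let $k=k_0(\cdot-Y)$, where the random delay $Y$ has the tent density on $[0,1/l]$. Its characteristic function $\Phi$ satisfies $\|\Phi\|_{L^1}=O(l)$. The Fourier series of $x\mapsto\ln|1-ze^{\ii x}|$ gives
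\[
\mathbb E\ln|1-ze^{-\ii\omega Y}|\ge\ln^+|z|-\sum_{p\ge1}\frac{|\Phi(p\omega)|}{p},\qquad z\in\mathbb C,\ \omega\ne0 .
\]
The last sum has integral $\|\Phi\|_{L^1}\sum_pp^{-2}=O(l)$. By (\ref{bode}), some value of $Y$ therefore yields $2\pi h\ge nl/6-O(l)$. Since $n\ge c\,e^{2l\tau}$, the proof is complete.
\end{proof}

\section{Example: a $2+1$ system that admits no dwell time}\label{sec:example}

We now let $u$ have two components. For convenience the domain is $x\in[0,20]$; rescaling $x$ gives $[0,1]$. Consider $w=(u_1,u_2,v)$ with
\begin{gather}
\partial_tu_1=-2\,\partial_xu_1,\qquad\partial_tu_2=-\tfrac23\,\partial_xu_2,\qquad\partial_tv=2\,\partial_xv+2k(2u_1-u_2-v,\,x),\label{ex1}\\
u_1(0,t)=u_2(0,t)=v(0,t),\qquad v(20,t)=U(t).\label{ex2}
\end{gather}
In this section $\delta=10^{-6}$. We set $k(\cdot,x)=k_1$ for $x\ge12$ and $k(\cdot,x)=k_2$ for $x<12$. Both functions are smooth, odd and $2\pi$-periodic, with
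\[
|k_1|\le1,\quad k_1=1\text{ on }[\delta,\pi-\delta],\qquad\quad|k_2|\le7\delta,\quad k_2(z)=z\text{ for }|z|\le6\delta .
\]
The system is globally Lipschitz and satisfies the analogue of (A2). It acts as a phase-locked loop that can run at any frequency.

\begin{theorem}\label{thm:counter}
\begin{enumerate}
\item[(a)] Under continuous predictive feedback, every solution of (\ref{ex1})--(\ref{ex2}) vanishes for $t\ge40$.
\item[(b)] Let $T>0$. Let $\U$ be either a finite set of inputs, or the set of all piecewise constant inputs, of any size, with at most $N$ jumps in $[0,T]$. Then there is an initial state, with all components bounded by $\pi$, such that
\[
\|u_1(\cdot,t)\|_\infty\ge3\qquad\text{for all }t\in[0,T]\text{ and all }U\in\U .
\]
\end{enumerate}
Consequently, no controller makes the solutions from these initial states converge to zero uniformly, if it uses a channel of finite rate or has a dwell time common to these states. The same holds for uniform convergence to a ball of radius less than $3$.
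\end{theorem}
\begin{proof}
Let $y(t)=v(0,t)$. Then $u_1(x,t)=y(t-x/2)$ and $u_2(x,t)=y(t-3x/2)$, where negative arguments refer to the initial data. For $t\ge10$, the function $V(x)=v(x,t-x/2)$ satisfies
\begin{equation}\label{exV}
-V'=k\big(2y(t-x)-y(t-2x)-V,\,x\big),\qquad V(20)=U(t-10),\qquad y(t)=V(0).
\end{equation}

(a) The values of $u_1$ and $u_2$ that enter (\ref{exV}) are determined by $w(\cdot,t-10)$. Solve the equation from $V(0)=0$ and set $U(t-10)=V(20)$. Then $y=0$ for $t\ge10$. Hence $u_1=u_2=0$ for $t\ge10+3x/2$, and (\ref{exV}) gives $v=0$ there as well.

(b) We may assume $T>10$. For a large $\Omega$, take the initial state $\Omega\cdot(-x/2,\,-3x/2,\,x/2)$, with each component reduced modulo $2\pi$ to $[-\pi,\pi)$. Until the input has an effect, $2u_1-u_2-v\equiv0$, where $\equiv$ is congruence modulo $2\pi$. So $\psi(t)=y(t)-\Omega t$ satisfies $\psi\equiv0$ for $t<10$, including negative $t$.

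\emph{Step 1: a slowly varying phase.}
Let $\eta=\delta/1323$. Let $\operatorname{sat}$ be a $2\pi$-periodic Lipschitz function, bounded by $\eta$, that is the identity on $[-\eta,\eta]$. Define $p=r=0$ for $t<10$. For $t\ge10$, define them by the Volterra equation
\[
p(t)=\int_{10}^t\frac{3+t-t'}{2}\,r(t')\,dt',\qquad r=\operatorname{sat}(\psi-p).
\]
Then $|p'|\le\eta(2+T)$ up to time $T$, whatever $\Omega$ and $U$ are. Put $\phi=p+r$. For fixed $t$, let
\[
\xi(x)=2\phi(t-x)-\phi(t-2x)-p(t),\qquad x\ge0 .
\]
We have
\begin{equation}\label{xi}
|\xi(x)|\le3\eta+3\eta x+\tfrac12\eta x^2\le3\eta(1+x)^2,\qquad\int_0^\infty e^{-x}\xi(x)\,dx=0 .
\end{equation}
The bound follows from $|r|\le\eta$, and it gives $|\xi|\le\delta$ on $[0,20]$. The identity follows by Laplace transformation in $t$, since
\[
\hat p=\frac{1+3\lambda}{2\lambda^2}\,\hat r,\qquad\hat\phi=\frac{(1+\lambda)(1+2\lambda)}{2\lambda^2}\,\hat r,\qquad\Big(\frac2{1+\lambda}-\frac1{1+2\lambda}\Big)\hat\phi=\hat p .
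\]

\emph{Step 2: bad times are rare.}
Call $t\in[10,T]$ \emph{bad} if $U(t-10)-\Omega t-p(t)$ is within $4\delta$ of $\pi$ modulo $2\pi$. All other $t\le T$ are \emph{good}. The indicator of this arc has a trigonometric polynomial majorant with mean at most $2\delta$.

For each integer $n$, consider the functions $e^{\ii n(U(\cdot-10)-p)}\mathbf 1_J$. Here $U\in\U$, $J\subset[10,T]$ is an interval, and $p$ is any function with $p(10)=0$ and $|p'|\le\eta(2+T)$. They form a relatively compact subset of $L^1$, because the functions $e^{\ii U}$ are finitely many or have uniformly bounded variation. The Riemann--Lebesgue lemma is uniform on such sets. With $h=\delta/6$, we conclude that for large $\Omega$,
\begin{equation}\label{bad}
|\{t\in J:\ t\text{ is bad}\}|\le2\delta|J|+h\qquad\text{for all intervals }J\text{ and all }U\in\U .
\end{equation}

\emph{Step 3: $\psi\equiv\phi$ at all good times.}
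This is true for $t<10$. Suppose it is true before some $t_*\ge10$, and let $t\in[t_*,t_*+h)$ be good. Let $E$ be the set of $x\in[0,20]$ such that $x\le h$, or $t-x$ is bad, or $t-2x$ is bad. By (\ref{bad}),
\begin{equation}\label{E}
|E\cap J|\le4\delta|J|+\delta/2\qquad\text{for all intervals }J .
\end{equation}
Let $Z=V-\Omega t-p(t)$, shifted by a multiple of $2\pi$ so that $|Z(20)|<\pi-4\delta$. By (\ref{exV}) and the induction hypothesis, $-Z'=k(\xi-Z,x)$ outside $E$. We follow $Z$ as $x$ decreases.

First let $x\in[12,20]$. While $Z\in[2\delta,\pi-2\delta]$, it decreases at unit speed outside $E$ and increases at most at unit speed on $E$. By (\ref{E}), its increment over such a stretch of length $L$ is at most $\delta-L/2$. So $Z$ never reaches $\pi-2\delta$, and it cannot stay above $2\delta$ over the whole length $8$. After it has been at or below $2\delta$, it never exceeds $3\delta$. By symmetry, $|Z(12)|\le3\delta$.

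Next let $x\in[0,12]$. As long as $|Z|\le5\delta$, we have $-Z'=\xi-Z+d$ with $|d|\le13\delta\,\mathbf 1_E$. Thus
\[
Z(x)=e^{x-12}Z(12)+\int_x^{12}e^{x-x'}\big(\xi(x')+d(x')\big)\,dx' .
\]
By (\ref{E}), the term with $d$ is at most $13\delta\cdot5\delta$ in modulus. Hence $|Z|\le3\delta+65\delta^2<5\delta$, and the formula is valid down to $x=0$. Using (\ref{xi}),
\[
|Z(0)|\le3\delta e^{-12}+3\eta\int_{12}^\infty e^{-x}(1+x)^2dx+65\delta^2=\big(4560\,e^{-12}+65\cdot1323\,\delta\big)\eta<\eta .
\]
Since $\psi(t)-p(t)\equiv Z(0)$, we get $r(t)=Z(0)$ and $\psi(t)\equiv\phi(t)$. Induction in steps of $h$ proves the claim.

\emph{Step 4: conclusion.}
At good times, $y\equiv\Omega t+p+r$ with $|r|\le\eta$. Fix $t\in[0,T]$, and consider the times $t'\in[t-10,t]$ at which $\Omega t'+p(t')$ is within $0.1$ of $\pi$ modulo $2\pi$. As in Step 2, their measure tends to $1/\pi$ as $\Omega\to\infty$, uniformly in $t$ and $U$. By (\ref{bad}), the bad times in this window have measure at most $21\delta$. So for large $\Omega$, $|y|\ge\pi-0.1-\eta>3$ on a subset of $[t-10,t]$ of positive measure. This proves (b).

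A channel of finite rate produces finitely many inputs on $[0,T]$, and a common dwell time bounds the number of jumps. Since $T$ is arbitrary, the last two assertions follow.
\end{proof}

In particular, the analogue of \cite[Theorem 7]{SCA} fails for this system, and no change of the trigger or of the update law can restore it.

\section{Conclusion}\label{sec:conclusion}
For known $2\times2$ systems satisfying (A1)--(A2), with full state measurement, global stabilization needs only a finite bit rate and is compatible with a fixed dwell time. In the two regimes of Theorem \ref{thm:worst}, the worst nonlinear plant asymptotically needs no more information than the worst linear one. This holds with the exact constant in case (a), and up to a constant factor in case (b). With a third characteristic speed, oscillations of arbitrarily high frequency can sustain themselves, and both a finite bit rate and a uniform dwell time can be incompatible with uniform convergence. Explicit bounds on $\Delta$ and $\sigma$ and the constant in Theorem \ref{thm:worst}(b) remain open, as do time-varying boundary conditions, disturbances and output feedback.

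\end{document}
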